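\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\textbf{The Minimax Time to Learn Control of Stable Singularly Perturbed Systems with Unknown Slow Coordinates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much time-scale separation shortens the learning of a linear quadratic regulator when the slow coordinates are not given. The plant has $n$ measured states, $r$ slow modes, a fixed number of inputs and a small time-scale ratio $\eps$. It is uniformly stable and well conditioned, noise of comparable intensity drives all states, and the cost penalizes the slow modes and the input. The learner runs one experiment of bounded power and returns a linear time-invariant controller. We prove that the minimax time to reach a small excess cost $\delta$, at fixed confidence, is of order $r/\delta+n\eps^4/\delta^2$ for $\delta\ge C\eps$ and of order $(r+n\eps^2)/\delta$ for $\delta\le c\eps$. With known slow coordinates it is of order $r/\delta$. Upper and lower bounds match up to constants independent of $n,r,\eps,\delta$. Thus, at fixed accuracy, learning is as fast as for the reduced model exactly when $n=O(r/\eps^4)$. An explicit controller of order $r$ attains these rates, whereas static gains in general cannot. We also exhibit clustered consensus networks in which near-optimal control is learned while no method can label the clusters appreciably better than chance.
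\end{abstract}

\section{Introduction}

A linear quadratic regulator (LQR) can be learned from trajectory data, either by adaptive dynamic programming \citep{vrabie,jiang} or through an estimated model \citep{dean,mania}. The data required grow with the order of the plant. \citet{source} proposed to limit this growth by singular perturbation (SP), the classical tool for reducing plants with two time scales \citep{chow76,chow85}. They learn a gain for the $r$ slow states alone and prove $O(\eps)$ sub-optimality for noise-free data. All their designs take as given the matrix $T$ that extracts the slow states or, in a network, the cluster of every agent. This matrix has $rn$ entries, and for an unknown plant it must also come from data. It is therefore unclear how much of the saving is due to the time scales and how much to the knowledge of $T$.

We settle this question, up to constant factors, for uniformly stable, well-conditioned plants with nondegenerate noise, a fixed number of inputs and a cost on the slow modes. Section 2 gives the precise setting. Our contributions are the following.

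First, for an excess cost $\delta\ge C\eps$, the minimax learning time is of order $r/\delta+n\eps^4/\delta^2$. The first term is the learning time when $T$ is known. The second shows that the curse of dimensionality persists, but that at fixed accuracy it is postponed to $n\asymp r/\eps^4$.

Second, for $\delta\le c\eps$ the time is of order $(r+n\eps^2)/\delta$. For large $n$, improving the accuracy by a constant factor across the level $\eps$ therefore multiplies the learning time by a factor of order $1/\eps$. The lower bounds cover all adaptive experiments of bounded power and linear time-invariant (LTI) controllers of any order.

Third, two natural restrictions on the design are costly in the first regime. A static gain needs time at least of order $n\eps^3/\delta$. Finding the clusters of a network can need time of order $n\eps^2$. Our design uses a dynamic controller and does not require an accurate estimate of the slow subspace.

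The closest earlier results are as follows. \citet{sadamoto} construct the projection by a singular value decomposition of noise-free state data, and bound the resulting loss by robust control arguments. \citet{zhang} identify low-dimensional latent dynamics from $n$ noisy outputs, and prove that identifying the model, including its output map, needs a number of samples linear in $n$. We share with both the plan of compressing first and learning afterwards. Neither gives a minimax rate for control in terms of the time scales. Optimal rates for unstructured LQR are due to \citet{simchowitz} and \citet{wagenmaker}, for horizons that are long compared with the dimension. \citet{perdomo} replace the dimension by quantities such as the trace of the noise covariance, which is of order $n$ here. \citet{hu} exploit a low-dimensional unstable subspace for stabilization.

In statistics it is known that latent variables can be recovered when their loadings cannot, and that removing the diagonal of a Gram matrix helps to do so \citep{ndaoud,abbe}. See also \citet{bunea} for prediction in factor models. The Gram matrix of two separated data blocks used in Section 3 adapts this idea.

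Section 2 formulates the problem and states the main theorem. Section 3 gives the design, and Section 4 the lower bounds. Section 5 treats clustered networks, and Section 6 concludes. The longer proofs are in the Appendix.

\textbf{Notations:} $|\cdot|$ is the Euclidean norm and $\norm{\cdot}$ the spectral norm. Positive constants $c,C$ depend only on the number of inputs $m$ and the bound $\kappa$ introduced below. In Section 3 and Appendices A--D they may also depend on a failure probability $p$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. A matrix is $O(b)$ if its norm is $\lesssim b$.

\section{Problem Formulation}

We study the plant
\begin{equation}\label{plant}
dx=(Ax+Bu)\,dt+\Sigma\,dw,\qquad x(0)=0,
\end{equation}
where $x\in\R^n$ is measured, $u\in\R^m$, and $w$ is a standard Brownian motion in $\R^n$. Time is counted on the slow scale. Fix $\kappa\ge2$ and $1\le r<n$.

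\smallskip\noindent\textit{Assumption 1:} There is a matrix $\mathcal T=[T^\top\ G^\top]^\top$ with inverse $[V\ \,U]$, where $V^\top V=I_r$ and $\norm{\mathcal T},\norm{\mathcal T^{-1}}\le\kappa$, such that $y=Tx\in\R^r$ and $z=Gx$ satisfy
\begin{equation}\label{sp}
dy=(A_sy+B_su)\,dt+T\Sigma\,dw,\qquad
\eps\,dz=(A_fz+B_fu)\,dt+\eps\,G\Sigma\,dw .
\end{equation}

\noindent\textit{Assumption 2:} The matrices $A_s,B_s,A_f,B_f,\Sigma,\Sigma^{-1}$ have norm at most $\kappa$, and $\norm{e^{A_st}},\norm{e^{A_ft}}\le\kappa e^{-t/\kappa}$ for $t\ge0$.

\smallskip
Let $\mathcal P$ be the class of such plants. The decoupled form \eqref{sp} is obtained from the standard SP form of \citet{source} by the transformation of \citet{chang}, when $\eps$ is small and the fast and reduced subsystems are uniformly bounded and stable. For small $\eps$, the matrix $\Pi=VT$ is the spectral projector of $A$ for its $r$ eigenvalues of smallest modulus. Hence $|y|=|\Pi x|$ does not depend on the choice of $\mathcal T$.

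A \emph{controller} is a proper LTI system of any finite order from $x$ to $u$. Its cost is
\[
J=\lim_{t\to\infty}\E\big(|y(t)|^2+|u(t)|^2\big),
\]
with $J=\infty$ unless the closed loop is internally stable. Let $P\succ0$ solve
\begin{equation}\label{are}
A_s^\top P+PA_s+I-PB_sB_s^\top P=0,\qquad K=B_s^\top P .
\end{equation}
It\^o's formula for $y^\top Py$ shows that $u=-KTx$ attains the minimal cost $J^*$, and that every stabilizing controller satisfies, in steady state,
\begin{equation}\label{excess}
J-J^*=\E|u+Ky|^2 .
\end{equation}

\subsection{Problem Statements}

A \emph{learner of duration $\tau$} knows $n,r,m,\kappa,\eps$ and a target $\delta$. It applies on $[0,\tau]$ a causal, possibly randomized input rule. We require that, for every plant in $\mathcal P$, equation \eqref{plant} has a unique strong solution under this rule and $\E\int_0^\tau|u|^2dt\le\tau$. The learner observes the whole path of $x$ and then returns a controller. It \emph{succeeds} if $J-J^*\le\delta$ with probability at least $0.9$ for every plant in $\mathcal P$.

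\smallskip\noindent\textbf{P1.} Find the infimum $\tau^*_{\rm known}$ of the durations of successful learners that are also given $T$.

\smallskip\noindent\textbf{P2.} Find the infimum $\tau^*$ of the durations of successful learners that are not given $T$.

\subsection{The Minimax Learning Time}

\noindent\textbf{Theorem 1:} \textit{There is $c_0=c_0(m,\kappa)\in(0,1)$ such that, for all $n>r\ge1$ and $0<\eps,\delta\le c_0$, the class $\mathcal P$ satisfies $\tau^*_{\rm known}\asymp r/\delta$ and}
\begin{equation}\label{main}
\tau^*\asymp
\begin{cases}
\dfrac r\delta+\dfrac{n\eps^4}{\delta^2}, & \delta\ge\eps/c_0,\\[3mm]
\dfrac r\delta+\dfrac{n\eps^2}{\delta}, & \delta\le c_0\eps .
\end{cases}
\end{equation}

Knowing $T$ therefore saves at most a constant factor if and only if $n\lesssim r\delta/\eps^4$ in the first regime, or $n\lesssim r/\eps^2$ in the second. For $n\ge r/\eps^3$ and $\eps\le c_0^2$, the learning time rises from order $n\eps^2$ to order $n\eps$ as $\delta$ falls from $\eps/c_0$ to $c_0\eps$. Inside this window we claim only the bounds that follow from monotonicity in $\delta$.

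\section{Reduced-Dimensional Learning without the Slow Coordinates}

The design first learns a readout matrix $W\in\R^{r\times n}$, and then a controller driven by $Wx$. With a small constant $c_1$, we distinguish two cases:
\begin{align*}
\text{Case I:}\quad&\eps\le c_1\delta, & N&=\lceil r/\delta+n\eps^4/\delta^2\rceil,\\
\text{Case II:}\quad&\delta\le c_1\eps, & N&=\lceil (r+n\eps^2)/\delta\rceil .
\end{align*}
Algorithms 1 and 2 together use one trajectory of duration at most $5N$ and respect the power constraint. If a step is undefined, the zero controller is returned.

\begin{algorithm}[ht]
\caption{Learning the readout}
\textbf{Step 1 - Data storage:} Apply $u=0$ and record $x$ on $[0,3N]$.

\textbf{Step 2 - Case I:} Let $X_1,X_2\in\R^{n\times N}$ have the columns $N^{-1/2}\int_{j-1}^jx\,dt$, for $1\le j\le N$ and $2N<j\le3N$ respectively. Let $\Lambda$ be the diagonal matrix of the $r$ largest singular values of $X_1^\top X_2$, and let $\Psi\in\R^{N\times r}$ hold the corresponding left singular vectors. Set
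\[
W=\Lambda^{-1/2}\Psi^\top X_1^\top .
\]
\textbf{Step 2 - Case II:} Compute $\hat A=\big(\int_0^Ndx\,x^\top\big)\big(\int_0^Nxx^\top dt\big)^{-1}$. Let $\hat\Pi$ be its spectral projector for the $r$ eigenvalues of smallest modulus, and $\hat V$ an orthonormal basis of the range of $\hat\Pi$. Set $W=\hat V^\top\hat\Pi$.
\end{algorithm}

\begin{algorithm}[ht]
\caption{Learning the controller}
\textbf{Step 1 - Data storage:} Keep $u=0$ until time $4N$. Put $h=1/(8\kappa)$ and $t_k=4N+kh$. For $0\le k\le N$, apply independent inputs $u_k\sim\mathcal N(0,I/m)$ on $[t_k,t_{k+1})$. Record
\[
q_k=\frac1\delta\int_{t_k-\delta}^{t_k}Wx\,dt,\qquad 1\le k\le N+1 .
\]
\textbf{Step 2 - Controller update:} Fit $q_{k+1}\approx\hat\Theta_1q_k+\hat\Theta_2u_k+\hat\Theta_3u_{k-1}$, $1\le k\le N$, by least squares. Set
\[
\hat A_s=\frac1h\log\hat\Theta_1,\qquad \hat D=-\hat\Theta_1^{-1}\hat\Theta_3,\qquad
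\hat B_s=\Big(\int_0^he^{\hat A_st}dt\Big)^{-1}(\hat\Theta_2-\hat D).
\]
Obtain $\hat P,\hat K$ from \eqref{are} with $(\hat A_s,\hat B_s)$ in place of $(A_s,B_s)$.

\textbf{Step 3 - Applying control:} Use the controller of order $r$
\begin{equation}\label{ctrl}
\delta\,\dot{\hat y}=-\hat y+Wx-\hat Du,\qquad u=-\hat K\hat y .
\end{equation}
\end{algorithm}

\subsection{Sub-optimality and Stability Analysis}

Define
\[
M=WV,\qquad H(t)=Ue^{A_ft}B_f,\qquad D=\int_0^\infty WH(t)\,dt,\qquad \mu=\int_0^\infty(1+t)\norm{WH(t)}\,dt .
\]
Here $D$ is the quasi-steady response of the readout to the input through the fast states. In the next three statements, $p\in(0,1)$ is fixed, $c_1=c_1(m,\kappa,p)$ is sufficiently small, $\eps,\delta\le c_1$, the plant is in $\mathcal P$, and Case I or Case II holds.

\smallskip\noindent\textbf{Proposition 1:} \textit{With probability at least $1-p/2$, Algorithm 1 gives}
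\begin{equation}\label{readout}
MM^\top=I+O(\sqrt\delta),\qquad \eps^2\norm{WU}^2\lesssim\delta(\delta+\eps),\qquad \mu\lesssim1 .
\end{equation}
\noindent\textit{Proof:} See Appendix B.

\smallskip
An orthogonal change of the coordinates $y$ alters neither the assumptions nor the cost. By the polar decomposition of $M$, we may therefore take $M=I+O(\sqrt\delta)$ whenever \eqref{readout} holds.

\smallskip\noindent\textbf{Proposition 2:} \textit{With probability at least $1-p$, both \eqref{readout} and the following bound hold:}
\begin{equation}\label{param}
\norm{\hat A_s-A_s}+\norm{\hat B_s-B_s}+\norm{\hat D-D}\lesssim\sqrt\delta .
\end{equation}
\noindent\textit{Proof:} See Appendix C.

\smallskip\noindent\textbf{Theorem 2:} \textit{With probability at least $1-p$, the controller \eqref{ctrl} internally stabilizes the full plant \eqref{plant}, and $J-J^*\le C_1\delta$, where $C_1=C_1(m,\kappa,p)\ge1$.}

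\noindent\textit{Proof:} See Appendix D.

\smallskip\noindent\textbf{Remark 1: (Origin of the fourth power)} The ideal readout has $TU=0$, while \eqref{readout} allows $\norm{WU}$ to be as large as $\delta/\eps$. The following heuristic, for $r=1$, explains why such a poor estimate suffices. After time $\tau\ll n\eps^2$, the best estimate of the slow direction has squared cosine about $\tau/(n\eps^2)$ with the truth. The fast states have spectral density of order $\eps^2$. The rescaled estimate thus reads $y$ through broadband noise of density $n\eps^4/\tau$. A filter with time constant $\delta$ leaves an error variance of order $\delta+n\eps^4/(\tau\delta)$. This is of order $\delta$ once $\tau\ge n\eps^4/\delta^2$.

\section{Lower Bounds on the Learning Time}

A good controller need not reveal the plant, so lower bounds for identification do not suffice. We instead extract a weak estimate from the frequency response of the controller, and bound the information that even this estimate requires.

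In this section $\Sigma=I$, and only the first column $b$ of $B$ can be nonzero, with $|b|\le1$. Let $\ell$ be the first row of $KT$, and $\mathcal C(s)$ the first row of the transfer matrix of the controller.

\smallskip\noindent\textbf{Lemma 1:} \textit{Suppose $J-J^*\le\delta\le1/144$. Let $\Omega\ge1$ and let $\omega$ be uniform on $[0,\Omega]$. With probability at least $0.9$,}
\begin{equation}\label{freq}
|(\mathcal C(i\omega)+\ell)\xi|\le12\sqrt{\delta/\Omega}\,\big(\Omega|\xi|+|(A-b\ell)\xi|\big)\qquad\text{for all }\xi\in\mathbb C^n .
\end{equation}
\noindent\textit{Proof:} The transfer function from the noise to $u_1+\ell x$ is $E=(\mathcal C+\ell)(sI-A-b\,\mathcal C)^{-1}$. By \eqref{excess}, $\int_0^\infty|E(i\omega)|^2d\omega\le\pi\delta$. Markov's inequality gives $|E(i\omega)|\le6\sqrt{\delta/\Omega}\le1/2$ with probability at least $1-\pi/36$. The definition of $E$ is equivalent to
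\[
(1+Eb)(\mathcal C+\ell)=E\,(sI-A+b\ell).
\]
Since $|1+Eb|\ge1/2$ on that event, \eqref{freq} follows. \qed

\smallskip
By a \emph{$d$-cube} we mean a set $\{d^{-1/2}\sum_{j=1}^d\pm f_j\}$ with orthonormal vectors $f_j$. The next lemma is a standard change-of-measure argument.

\smallskip\noindent\textbf{Lemma 2:} \textit{Let $\theta$ be uniform on a $d$-cube. Suppose the data have law $\mathbb P_\theta$, and $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\mathcal I$ for all $\theta$ and some fixed law $\mathbb P_0$. Let $\hat\theta$ be a randomized function of the data with $|\hat\theta|\le1$.}

\textit{(a) If $\hat\theta^\top\theta\ge\alpha$ with probability at least $0.8$, for some $\alpha>0$, then $\mathcal I\ge d\alpha^2/30$.}

\textit{(b) $\E|\hat\theta^\top\theta|\le\sqrt{2(\mathcal I+\ln2)/d}$.}

\noindent\textit{Proof:} The joint law of $\theta$ and the data has divergence at most $\mathcal I$ from the product of the uniform law and $\mathbb P_0$. Under the product, $\hat\theta^\top\theta$ is symmetric and $\E e^{\lambda\hat\theta^\top\theta}\le e^{\lambda^2/(2d)}$. The event in (a) then has probability $p_0\le\min(1/2,e^{-d\alpha^2/2})$. The binary entropy is below $0.501$ on $[0.8,1]$, so data processing gives
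\[
\mathcal I\ge0.8\ln(1/p_0)-0.501\ge0.07\ln(1/p_0)\ge d\alpha^2/30 .
\]
For (b), the Donsker--Varadhan inequality gives $\lambda\E|\hat\theta^\top\theta|\le\mathcal I+\ln2+\lambda^2/(2d)$ for every $\lambda>0$. Optimizing over $\lambda$ finishes the proof. \qed

\smallskip\noindent\textbf{Theorem 3:} \textit{There is an absolute constant $c_2>0$ such that, for $\eps,\delta\le c_2$, the duration $\tau$ of every successful learner satisfies:}

\textit{(a) $\tau\gtrsim r/\delta$, even if $T$ is given;}

\textit{(b) $\tau\gtrsim n\eps^4/\delta^2$, if $\delta\ge\eps$;}

\textit{(c) $\tau\gtrsim n\eps^3/\delta$, if $\delta\ge\eps$ and the learner always returns a static gain;}

\textit{(d) $\tau\gtrsim n\eps^2/\delta$, if $\delta\le c_2\eps$.}

\noindent\textit{Proof:} See Appendix E.

\smallskip\noindent\textit{Proof of Theorem 1:} The lower bounds are parts (a), (b) and (d) of Theorem 3. For the upper bounds in \eqref{main}, apply Theorem 2 with $p=0.1$ and with $\delta/C_1$ in place of $\delta$, and take $c_0\le\min(c_2,c_1/C_1)$.

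If $T$ is given, run Algorithm 2 with $W=T$ and $N=\lceil r/\delta\rceil$, with the same rescaling of $\delta$. Then $M=I$, $WU=0$ and $\mu=0$. Appendices C and D use the restrictions on $n$ and on $\delta/\eps$ only for terms containing $WU$ or $\mu$. They therefore apply to all small $\eps$ and $\delta$. \qed

\section{Application to Networks with Unknown Clusters}

Consider $n$ agents with scalar states and dynamics \eqref{plant}, where
\[
A=-fI-L^E-\eps^{-1}L^I,\qquad\Sigma=I .
\]
The symmetric positive semidefinite Laplacians $L^I$ and $L^E$ describe the links inside and between $r$ clusters, as in \citet{chow85}. Suppose that $L^I$ has exactly $r$ zero eigenvalues, that its other eigenvalues and $f$ lie in $[1/\kappa_0,\kappa_0]$, and that $\norm{L^E},\norm B\le\kappa_0$.

By Weyl's inequalities, $r$ eigenvalues of $-A$ lie in $[1/\kappa_0,2\kappa_0]$ and the others lie in $[1/(\kappa_0\eps),3\kappa_0/\eps]$. An orthogonal diagonalization puts the network in $\mathcal P$ with $\kappa=3\kappa_0$. Theorem 2 thus applies without knowledge of the clusters.

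One could instead recover the clusters from data first \citep{schaub} and then use their averages for feedback. The following family shows that this can take far longer.

Let $n\ge4$ be even and $f=1/2$. There are two clusters of equal size. Every pair of agents is linked, with weight $(2/\eps-3/2)/n$ inside a cluster and $1/(2n)$ across clusters. A single input is wired to the two clusters with opposite signs, so $B=\theta$ has entries $\pm n^{-1/2}$. Agents $2j-1$ and $2j$ belong to different clusters, and the learner does not know which belongs to which.

\smallskip\noindent\textbf{Theorem 4:} \textit{For this family, the following statements hold.}

\textit{(a) If $\eps/c_0\le\delta\le c_0$, the minimax learning time is of order $1/\delta+n\eps^4/\delta^2$ whenever $n\eps^4\ge\delta$, and is $O(1/\delta)$ otherwise.}

\textit{(b) Let the assignment be uniformly random. After any experiment of duration $\tau$ allowed in Section 2, every labeling rule has an expected fraction of correct labels at most}
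\[
\frac12+\sqrt{\frac{4\tau}{n\eps^2}+\frac{\ln2}n},
\]
\textit{even under the better of the two ways of naming the clusters.}

\noindent\textit{Proof:} With $\Pi_1=\mathbf 1\mathbf 1^\top/n$, the weights give
\[
A=-\tfrac12\Pi_1-\theta\theta^\top-\eps^{-1}(I-\Pi_1-\theta\theta^\top).
\]
The plant is in $\mathcal P$ with $r=2$, $m=1$ and $\kappa=2$, so Theorem 1 gives the upper bounds in (a).

The vector $\theta$ ranges over an $(n/2)$-cube. The mode $\mathbf 1$ is decoupled and unactuated, so $\ell=(\sqrt2-1)\theta^\top$. Take as reference the plant with $A=-\frac12\Pi_1-\eps^{-1}(I-\Pi_1)$ and $B=0$. The drift difference and the bounds from Lemma 1 are then exactly those in part (b) of Appendix E. That argument gives $\mathcal I=4\tau/\eps^2$ and $\tau\gtrsim n\eps^4/\delta^2$, which completes (a).

A labeling $\hat\theta\in\{\pm n^{-1/2}\}^n$ has the correct fraction $(1+|\hat\theta^\top\theta|)/2$. Lemma 2(b) now gives (b). \qed

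\smallskip
For example, fix $\delta$ and let $\eps\to0$ with $n\asymp\eps^{-4}$. A controller with excess cost at most $\delta$ is learned in bounded time. In that time no method labels more than a fraction $1/2+O(\eps)$ of the agents correctly on average.

\section{Conclusion}

For the stable plants considered here, time-scale separation alone replaces the state dimension in the learning time by $r+n\eps^4/\delta$ at accuracies coarser than $\eps$, and by $r+n\eps^2$ at finer accuracies. Neither expression can be improved by more than a constant factor. The proofs use noise of comparable intensity in all measured coordinates, and the lower bounds concern LTI controllers deployed after learning. We have not treated unstable slow modes, a growing number of inputs, or the shape of the transition inside the window $\delta\asymp\eps$.

\appendix

\section{Gaussian Estimates}

We say that a centered Gaussian matrix $Z$ has \emph{spread} $\sigma$ if $\mathrm{Cov}(\mathrm{vec}\,Z)\preceq\sigma^2I$. Transposition preserves the spread. Multiplication by a fixed matrix multiplies it by at most the norm of that matrix. By the Schur test, if $Z$ has columns $Z_j$, one may take
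\begin{equation}\label{schur}
\sigma^2=\max_j\sum_k\norm{\E Z_jZ_k^\top}.
\end{equation}
The next lemma collects standard comparison and decoupling bounds.

\smallskip\noindent\textbf{Lemma 3:} \textit{Let $X\in\R^{a\times l}$ and $Z\in\R^{b\times l}$ be jointly centered Gaussian, and let $Z$ have spread $\sigma$. Then}

\textit{(a) $\E\norm Z\le\sigma(\sqrt b+\sqrt l)$;}

\textit{(b) $\E\norm{XZ^\top-\E XZ^\top}\le2\sigma(\sqrt a+\sqrt b)\,\E\norm X$;}

\textit{(c) $\E\norm Z\le\norm{\E ZZ^\top}^{1/2}+4\sigma\sqrt b$.}

\noindent\textit{Proof:} Adding a suitable independent centered Gaussian matrix turns $Z$ into a matrix with independent $\mathcal N(0,\sigma^2)$ entries. By Jensen's inequality this does not decrease the expected norm. For independent entries, (a) is Theorem 7.3.1 of \citet{vershynin}.

For (b), let $(X',Z')$ be an independent copy, and put $X_\pm=(X\pm X')/\sqrt2$ and $Z_\pm=(Z\pm Z')/\sqrt2$. The pairs $(X_+,Z_+)$ and $(X_-,Z_-)$ are independent copies of $(X,Z)$, and
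\[
XZ^\top-X'Z'^\top=X_+Z_-^\top+X_-Z_+^\top .
\]
Use Jensen's inequality, and then apply (a) to each term conditionally on its first factor.

Finally, (b) with $X=Z$ gives $(\E\norm Z)^2\le\norm{\E ZZ^\top}+4\sigma\sqrt b\,\E\norm Z$, which implies (c). \qed

\smallskip
For $u=0$ and zero initial state, variation of constants in \eqref{sp} gives
\begin{equation}\label{cov}
\begin{gathered}
\norm{\E y(t)y(s)^\top}\lesssim e^{-|t-s|/\kappa},\qquad
\norm{\E z(t)z(s)^\top}\lesssim\eps e^{-|t-s|/(\kappa\eps)},\qquad
\norm{\E y(t)z(t)^\top}\lesssim\eps,\\
\E y(t)y(t)^\top\succeq cI,\qquad \E z(t)z(t)^\top\succeq c\eps I\qquad(t\ge1).
\end{gathered}
\end{equation}
The lower bounds use $\norm{(\mathcal T\Sigma)^{-1}}\le\kappa^2$ and $\norm{e^{-A_st}},\norm{e^{-A_ft}}\le e^{\kappa t}$.

In both cases of Section 3 we have $r/N\le\delta$ and $n\le N/\eps^4$. In particular,
\begin{equation}\label{forget}
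n\eps^{-1}e^{-N/(\kappa\eps)}\le(N/\eps)^5e^{-N/(\kappa\eps)}\lesssim1 .
\end{equation}

Appendices B and C each bound the expectations, or conditional expectations, of a fixed number of nonnegative random variables. By Markov's inequality, the variables themselves obey these bounds outside an event of probability $p/2$, with constants depending on $p$. We use this without further comment. The constant $c_1$ is chosen after all other constants.

\section{Proof of Proposition 1}

\textit{Case I.} Write $X_i=VY_i+Z_i$, where $Y_i$ and $Z_i$ are formed from $y$ and $Uz$ in the same way as $X_i$ is formed from $x$. By \eqref{schur} and \eqref{cov}, their spreads are $O(N^{-1/2})$ and $O(\eps N^{-1/2})$.

Let $S_0$ be the stationary covariance of $\int_0^1y\,dt$. The spectral density of $y$ is bounded above, and is $\succeq cI$ for $|\omega|\le1$. Hence $cI\preceq S_0\preceq CI$. Exponential stability gives $\E Y_iY_i^\top=S_0+O(1/N)$. Lemma 3(a,b) now yields
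\begin{equation}\label{b1}
\norm{Y_i}\lesssim1,\qquad Y_iY_i^\top=S_0+O(\sqrt\delta),\qquad \norm{V^\top Z_i}\lesssim\eps,\qquad
\norm{Z_i}\lesssim\eps\big(1+\sqrt{n/N}\big)\lesssim\delta/\eps .
\end{equation}
Lemma 3(b), applied to $Z_1^\top$ and $Z_2^\top$, gives
\[
\E\norm{Z_1^\top Z_2-\E Z_1^\top Z_2}\lesssim\eps\,\E\norm{Z_1}\lesssim\delta .
\]
The two blocks are separated by time $N$. Each entry of $\E Z_1^\top Z_2$ is therefore $O(N^{-1}n\eps e^{-N/(\kappa\eps)})$, and this matrix is $O(\eps)$ by \eqref{forget}. Since $\eps\le\delta$,
\[
\Gamma:=X_1^\top X_2=Y_1^\top Y_2+O(\delta).
\]
The $r$ nonzero singular values of $Y_1^\top Y_2$ are of order one by \eqref{b1}. Thus $cI\preceq\Lambda\preceq CI$.

Put $S=Y_1^\top Y_1\succeq0$. As $Y_2Y_2^\top=Y_1Y_1^\top+O(\sqrt\delta)$, we have $\Gamma\Gamma^\top=S^2+O(\sqrt\delta)$. Also $\Gamma\Gamma^\top\Psi=\Psi\Lambda^2$. The residual $R=S\Psi-\Psi\Lambda$ therefore satisfies
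\[
SR+R\Lambda=S^2\Psi-\Psi\Lambda^2=O(\sqrt\delta).
\]
It follows that $R=\int_0^\infty e^{-St}(SR+R\Lambda)e^{-\Lambda t}dt=O(\sqrt\delta)$, so $\Psi^\top S\Psi=\Lambda+O(\sqrt\delta)$. Since $M=\Lambda^{-1/2}\Psi^\top Y_1^\top+O(\eps)$, this proves the first claim in \eqref{readout}.

The second claim follows from $\norm{WU}\lesssim\norm{X_1}\lesssim\delta/\eps$. For the third, note that
\[
\norm{WH(t)}\lesssim\norm{H(t)}+\norm{Z_1^\top H(t)}.
\]
The matrix $H(t)$ is deterministic and has $m$ columns, so Lemma 3(a) gives $\E\norm{Z_1^\top H(t)}\lesssim\eps\norm{H(t)}$. Since $\norm{H(t)}\lesssim e^{-t/\kappa}$, the integral $\int_0^\infty(1+t)\norm{Z_1^\top H(t)}dt$ has expectation $O(\eps)$. Hence $\mu\lesssim1$.

\medskip\noindent
\textit{Case II.} Put $\eta=\sqrt{\delta/\eps}$. This number is small, and it bounds both $\sqrt{n\eps/N}$ and $\sqrt{r/N}$. Let $\xi=(y,z/\sqrt\eps)$. Then $x=S_\eps\xi$, where $S_\eps=[V\ \sqrt\eps\,U]$ and $\norm{S_\eps^{-1}}\lesssim\eps^{-1/2}$.

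Take a uniform grid $(s_j)$ on $[0,N]$ with mesh $\gamma\le\eps$. Let $Y$, $Z$ and $Q$ have the columns
\[
\sqrt{\gamma/N}\,y(s_j),\qquad\sqrt{\gamma/(\eps N)}\,z(s_j),\qquad\big(w(s_{j+1})-w(s_j)\big)/\sqrt{\gamma N}.
\]
Their spreads are $O(N^{-1/2})$, $O(\sqrt{\eps/N})$ and $N^{-1/2}$, uniformly in $\gamma$. Lemma 3(c) gives $\E\norm Y+\E\norm Z\lesssim1$.

By Lemma 3(b), each of $YY^\top$, $YZ^\top$ and $ZZ^\top$ deviates from its mean by $O(\eta)$ in expected norm. The matrices $YQ^\top$ and $ZQ^\top$ have mean zero and expected norm $O(\sqrt{n/N})$. All these products converge in mean square as $\gamma\to0$, so the bounds pass to the corresponding integrals. By \eqref{cov}, the mean of $N^{-1}\int_0^N\xi\xi^\top dt$ has diagonal blocks $\succeq cI$ and off-diagonal blocks $O(\sqrt\eps)$. Consequently
\[
\frac1N\int_0^N\xi\xi^\top dt\succeq cI,\qquad \frac1N\int_0^Ndw\,\xi^\top=O(\sqrt{n/N}).
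\]
Now $(\hat A-A)S_\eps=\Sigma\big(\int dw\,\xi^\top\big)\big(\int\xi\xi^\top dt\big)^{-1}$. The matrix $\mathcal E=\eps(\hat A-A)$ therefore satisfies
\begin{equation}\label{b2}
\norm{\mathcal E}\lesssim\eta,\qquad\norm{\mathcal EV}\lesssim\eps\sqrt{n/N}\le\sqrt\delta .
\end{equation}

We have $\norm{A_f^{-1}}\le\kappa^2$ and $\norm{\eps A_s}\le\eps\kappa$. Thus the circle $|\lambda|=1/(2\kappa^2)$ encloses exactly the $r$ slow eigenvalues of $\eps A$, and the resolvent is $O(1)$ on it. Since $\eta$ is small, the same holds for $\eps\hat A$. The resolvent identity gives
\[
\hat\Pi-\Pi=\frac1{2\pi i}\oint(\lambda I-\eps\hat A)^{-1}\mathcal E(\lambda I-\eps A)^{-1}d\lambda .
\]
Using $(\lambda I-\eps A)^{-1}V=V(\lambda I-\eps A_s)^{-1}$ and \eqref{b2}, we obtain $\hat\Pi V=V+O(\sqrt\delta)$ and $\hat\Pi U=O(\eta)$. Since $|Wx|=|\hat\Pi x|$ for all $x$, the singular values of $M$ are $1+O(\sqrt\delta)$, and $\mu\lesssim\norm{WU}\lesssim\eta$. This proves \eqref{readout}. \qed

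\section{Proof of Proposition 2}

Condition on the path up to time $3N$, and assume \eqref{readout}. By \eqref{cov} we may also assume $|y(3N)|\lesssim\sqrt r$ and $|z(3N)|\lesssim\sqrt{n\eps}$. Let $y^\circ,z^\circ$ solve \eqref{sp} from zero at time $3N$. Together with the inputs, they are centered Gaussian and independent of $W$. Define
\[
\bar q_k=My^\circ(t_k)+Du_{k-1},\qquad e_k=q_k-\bar q_k .
\]

\noindent\textit{Step 1: Measurement errors.} We show that
\begin{equation}\label{c1}
\norm{[e_1\ \cdots\ e_{N+1}]}\lesssim\sqrt{N\delta}.
\end{equation}
We may assume $\delta\le h/2$. Each $e_k$ is the sum of four terms.

(i) The state at time $3N$ contributes at most a constant times
\[
\sqrt r\,e^{-N/\kappa}+\norm{WU}\sqrt{n\eps}\,e^{-N/(\kappa\eps)}.
\]
This is $O(\sqrt\delta)$, by $r/N\le\delta$, the bound $\norm{WU}\lesssim\sqrt\delta/\eps$ and \eqref{forget}.

(ii) The forced fast response, minus $Du_{k-1}$, contributes the average over $t\in[t_k-\delta,t_k]$ of
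\[
\int_0^\infty WH(s)\big(u(t-\eps s)-u_{k-1}\big)\,ds ,
\]
where $u=0$ before $t_0$. The integrand vanishes for $0<s<h/(2\eps)$. The root mean square of this term is thus $\lesssim\eps\mu\lesssim\eps\norm{WU}\lesssim\sqrt\delta$.

(iii) The noise-driven part of $WUz^\circ$ contributes its window average. By \eqref{cov}, the covariance of one average is $O(\norm{WU}^2\min(\eps,\eps^2/\delta))$. At lag $j\ge1$ it is $O(\norm{WU}^2\eps e^{-jh/(2\kappa\eps)})$. By \eqref{schur} and \eqref{readout}, the matrix of these terms has squared spread $\lesssim\norm{WU}^2\eps^2/(\delta+\eps)\lesssim\delta$.

(iv) Averaging the slow state contributes
\[
-M\int_{t_k-\delta}^{t_k}\frac{t-t_k+\delta}{\delta}\,dy^\circ(t).
\]
The Brownian parts are independent over $k$ and have covariance $O(\delta)$. The drift $A_sy^\circ+B_su$ has bounded, exponentially decaying covariances, so the drift parts form a matrix of spread $O(\delta)$.

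Using the Frobenius norm for (i) and (ii), and Lemma 3(a) with $r\le N$ for (iii) and (iv), we obtain \eqref{c1}.

\smallskip\noindent\textit{Step 2: Regression.} Put $A_M=MA_sM^{-1}$, $\Phi=e^{A_Mh}$ and $B_h=\int_0^he^{A_Mt}dt\,MB_s$. With $\phi_k=(\bar q_k,u_k,u_{k-1})$, exact discretization gives
\[
\bar q_{k+1}=\Theta\phi_k+\zeta_k,\qquad\Theta=[\,\Phi\quad B_h+D\quad-\Phi D\,].
\]
The $\zeta_k$ are independent centered Gaussian vectors with covariance between $cI$ and $CI$, and $\zeta_k$ is independent of $\phi_k$. Moreover, $\phi_k$ is the sum of the independent vectors
\[
\big(\Phi My^\circ(t_{k-1}),\,0,\,0\big)\qquad\text{and}\qquad\big(\zeta_{k-1}+(B_h+D)u_{k-1},\,u_k,\,u_{k-1}\big).
\]
Since $\norm D\le\mu\lesssim1$, the second vector has covariance $\succeq cI$.

The matrices $F=N^{-1/2}[\phi_1\cdots\phi_N]$ and $Z=N^{-1/2}[\zeta_1\cdots\zeta_N]$ have spread $O(N^{-1/2})$, and $\E ZF^\top=0$. Lemma 3 gives
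\[
\norm F+\norm Z\lesssim1,\qquad FF^\top\succeq cI,\qquad\norm{ZF^\top}\lesssim\sqrt{r/N}\le\sqrt\delta .
\]
By \eqref{c1}, the observed regressors and responses, divided by $\sqrt N$, are $F+O(\sqrt\delta)$ and $\Theta F+Z+O(\sqrt\delta)$. The normal equations then give $\hat\Theta=\Theta+O(\sqrt\delta)$.

Applied to $\Theta$, the formulas in Step 2 of Algorithm 2 return $A_M$, $D$ and $MB_s$. Because $\norm{hA_M}\le1/4$, the power series of the logarithm, the exponential and the inverse show that these formulas are Lipschitz in a neighborhood of $\Theta$ of fixed radius, with a dimension-free constant. Together with $M=I+O(\sqrt\delta)$, this proves \eqref{param}. \qed

\section{Proof of Theorem 2}

Assume \eqref{readout} and \eqref{param}.

\smallskip\noindent\textit{Step 1: The gain.} Gr\"onwall's inequality gives $\norm{e^{\hat A_st}}\le\kappa e^{-t/(2\kappa)}$. Comparison with the zero input then shows $P,\hat P\preceq CI$. Evaluating \eqref{are} at a unit eigenvector of $P$ with eigenvalue $\lambda$ gives $1\le2\kappa\lambda+\kappa^2\lambda^2$. Thus $P\succeq cI$, and likewise $\hat P\succeq cI$.

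Put $A_c=A_s-B_sK$ and $\hat A_c=\hat A_s-\hat B_s\hat K$. We have $A_c^\top P+PA_c\preceq-I$, and the same inequality with hats. Hence $\norm{e^{A_ct}},\norm{e^{\hat A_ct}}\le Ce^{-ct}$. The two Riccati equations imply
\[
\hat A_c^\top(\hat P-P)+(\hat P-P)A_c=\hat P(\hat B_s\hat B_s^\top-B_sB_s^\top)P-\hat P(\hat A_s-A_s)-(\hat A_s-A_s)^\top P .
\]
The right side is $O(\sqrt\delta)$. Therefore $\hat P-P=O(\sqrt\delta)$ and $\hat K-K=O(\sqrt\delta)$.

\smallskip\noindent\textit{Step 2: Stability.} Define
\[
g(s)=\frac1{1+\delta s},\qquad\mathcal G_s(s)=(sI-A_s)^{-1}B_s,\qquad\mathcal G_f(s)=\int_0^\infty WH(t)e^{-\eps st}dt .
\]
Break the loop at $u$, in both \eqref{plant} and \eqref{ctrl}. The resulting system, with state $(x,\hat y)$, is stable. Its loop transfer matrix, and that of the optimal loop, are
\[
L=g\hat K(M\mathcal G_s+\mathcal G_f-\hat D),\qquad L_0=K\mathcal G_s .
\]
On $\operatorname{Re}s\ge0$, we have $(I+L_0)^{-1}=I-K(sI-A_c)^{-1}B_s=O(1)$, and
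\begin{equation}\label{d1}
\norm{\mathcal G_s}\lesssim\frac1{1+|s|},\qquad\norm{\mathcal G_f-D}\le\mu\min(2,\eps|s|),\qquad\norm{K-g\hat KM}\lesssim\sqrt\delta+\delta|s||g| .
\end{equation}
It follows that
\begin{equation}\label{d2}
\norm{L-L_0}\lesssim\sqrt\delta+\beta(s),\qquad\beta(s):=\mu|g(s)|\min(1,\eps|s|)\le\mu\min(1,\eps/\delta).
\end{equation}
In Case I, $\beta\lesssim\eps/\delta\le c_1$. In Case II, $\beta\le\mu\lesssim\norm{WU}\lesssim\sqrt{\delta/\eps}\le\sqrt{c_1}$. For small $c_1$, the matrix $(I+L)^{-1}$ thus exists and is $O(1)$ throughout $\operatorname{Re}s\ge0$. The closed-loop characteristic polynomial equals the open-loop one times $\det(I+L)$. This proves internal stability.

\smallskip\noindent\textit{Step 3: Cost.} Let $y_0$ and $\nu$ be the stationary responses of $y$ and $WUz$ to the noise alone. Their transfer matrices from the noise have norms
\[
O\Big(\frac1{1+|\omega|}\Big)\qquad\text{and}\qquad O\Big(\frac{\eps\norm{WU}}{1+\eps|\omega|}\Big).
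\]
In closed loop, $y=\mathcal G_su+y_0$ and $(I+L)u=-g\hat K(My_0+\nu)$. Hence
\[
u+Ky=(K-g\hat KM)y_0-g\hat K\nu+(L-L_0)(I+L)^{-1}g\hat K(My_0+\nu).
\]
This signal has $m$ components, so Frobenius and spectral norms of its transfer matrix differ by at most $\sqrt m$. By \eqref{excess}, \eqref{d1} and \eqref{d2},
\[
J-J^*\lesssim\int_{\R}\left[\frac{\delta+\delta^2\omega^2|g|^2+\beta^2}{1+\omega^2}+\frac{\eps^2\norm{WU}^2|g|^2}{1+\eps^2\omega^2}\right]d\omega .
\]
The terms containing $\delta$ and $\delta^2\omega^2|g|^2$ each integrate to at most $\pi\delta$. Also
\[
\frac{\beta^2}{1+\omega^2}\le\frac{2\mu^2\eps^2|g|^2}{1+\eps^2\omega^2},\qquad\int_{\R}\frac{|g|^2\,d\omega}{1+\eps^2\omega^2}=\frac\pi{\delta+\eps}.
\]
Since $\mu\lesssim\norm{WU}$, the second bound in \eqref{readout} gives
\[
J-J^*\lesssim\delta+\frac{\eps^2\norm{WU}^2}{\delta+\eps}\lesssim\delta .
\]
This proves the theorem. \qed

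\section{Proof of Theorem 3}

We use plants of the form
\[
A=-\Pi-\eps^{-1}(I-\Pi),\qquad\Sigma=I,\qquad B=[\,b\ \,0\,],\qquad b\in\operatorname{range}\Pi,\quad|b|\le1,
\]
where $\Pi$ is a projector of rank $r$. Thus $A_s=-I$, $A_f=-I$ and $B_f=0$. Solving \eqref{are} gives
\[
\ell=\frac{b^\top\Pi}{1+\sqrt{1+|b|^2}} .
\]
Each $\Pi$ below is either orthogonal, or similar to an orthogonal projector through a shear that has norm at most $2$, as does its inverse. All these plants are therefore in $\mathcal P$, and $\norm{A-b\ell}\le5/\eps$.

The data consist of the path of $x$ and the random seed of the learner. Under a common input rule, Girsanov's theorem \citep[Chapter 7]{liptser} gives
\begin{equation}\label{girsanov}
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\frac12\,\E_\theta\int_0^\tau\big|(A_\theta-A_0)x+(b_\theta-b_0)u_1\big|^2dt .
\end{equation}
In each part we draw $\theta$ uniformly from a cube and $\omega$ as in Lemma 1. For a successful learner, \eqref{freq} then holds with probability at least $0.81$. Let $\Pi_0$ be the orthogonal projector onto the first $r$ coordinates, and put $k=\sqrt2-1$. The normalization of the zero vector is taken to be zero.

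\smallskip\noindent\textit{Part (a).} Let $\theta$ range over the $r$-cube in the first $r$ coordinates. Take $\Pi=\Pi_0$ and $b=a\theta$, with $a=216\sqrt\delta\le1$. All these plants share the same $T$. Here $\ell=k_a\theta^\top$, with $k_a\ge a/3=72\sqrt\delta$.

Apply \eqref{freq} with $\Omega=1$ to vectors $\xi$ in the range of $\Pi_0$, for which $|(A-b\ell)\xi|\le2|\xi|$. It shows that $-\Pi_0\operatorname{Re}\mathcal C(i\omega)^\top$ is within $36\sqrt\delta\le k_a/2$ of $k_a\theta$. Its normalization $\hat\theta$ thus satisfies $\hat\theta^\top\theta\ge1/2$.

With the reference $b_0=0$, inequality \eqref{girsanov} allows $\mathcal I=a^2\tau/2$. Lemma 2(a) gives $a^2\tau/2\ge r/120$, so $\tau\gtrsim r/\delta$.

In the ranges of $\delta$ covered by (b)--(d), the respective quantities $r\eps^4/\delta^2$, $r\eps^3/\delta$ and $r\eps^2/\delta$ are at most $r/\delta$. It therefore suffices to prove those parts with $n-r$ in place of $n$.

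\smallskip\noindent\textit{Part (b).} Let $\theta$ range over the cube in the last $d=n-r+1$ coordinates. Let $\Pi'$ be the orthogonal projector onto the first $r-1$ coordinates. Take $\Pi=\Pi'+\theta\theta^\top$ and $b=\theta$. Then $\ell=k\theta^\top$ and $(A-b\ell)\theta=-\sqrt2\,\theta$.

Choose $\Omega=1/(14400\,\delta)\ge\sqrt2$. Applying \eqref{freq} first to $\xi=\theta$ and then to arbitrary $\xi$ gives
\begin{equation}\label{e1}
|\mathcal C(i\omega)\theta+k|\le24\sqrt{\delta\Omega}=\frac15,\qquad|\mathcal C(i\omega)|\lesssim1+\frac\delta\eps\lesssim\frac\delta\eps .
\end{equation}
Since $k>2/5$, the normalization $\hat\theta$ of $-\operatorname{Re}\mathcal C(i\omega)^\top$ satisfies $\hat\theta^\top\theta\ge c\eps/\delta$.

As reference, take $A_0=-\Pi'-\eps^{-1}(I-\Pi')$ and $b_0=0$. Its state does not depend on the input, so $\mathbb P_0$ is well defined. The drift difference in \eqref{girsanov} is $\theta\big((\eps^{-1}-1)\chi+u_1\big)$, where $\chi=\theta^\top x$. Under $\mathbb P_\theta$ we have $d\chi=(-\chi+u_1)dt+\theta^\top dw$. Separating the responses to the input and to the noise gives
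\[
\E\int_0^\tau\chi^2dt\le2\,\E\int_0^\tau u_1^2\,dt+\tau\le3\tau .
\]
We may thus take $\mathcal I=4\tau/\eps^2$. Lemma 2(a) gives $\tau/\eps^2\gtrsim d\eps^2/\delta^2$, as required.

\smallskip\noindent\textit{Part (c).} Use the family of part (b). For a static gain, $\mathcal C$ does not depend on $\omega$. Hence, whenever $J-J^*\le\delta$, inequality \eqref{freq} holds for every $\Omega\ge1$. The first bound in \eqref{e1} is unchanged, while the choice $\Omega=1/\eps$ improves the second to $|\mathcal C|\lesssim\sqrt{\delta/\eps}$. Thus $\hat\theta^\top\theta\ge c\sqrt{\eps/\delta}$, and Lemma 2(a) gives $\tau/\eps^2\gtrsim d\eps/\delta$.

\smallskip\noindent\textit{Part (d).} Let $\theta$ range over the cube in the last $n-r$ coordinates, and let $v$ be the first coordinate vector. Take
\[
\Pi=\Pi_0+av\theta^\top,\qquad b=v,\qquad\mathcal T=I+av\theta^\top,\qquad a=\frac{144}k\sqrt{\frac\delta\eps}\le1 .
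\]
Then $\ell=k(v+a\theta)^\top$. With $\Omega=1/\eps$, inequality \eqref{freq} gives
\[
|\mathcal C(i\omega)+\ell|\le72\sqrt{\delta/\eps}=ka/2 .
\]
The vector $-(I-\Pi_0)\operatorname{Re}\mathcal C(i\omega)^\top$ is therefore within $ka/2$ of $ka\theta$. Its normalization satisfies $\hat\theta^\top\theta\ge1/2$.

As reference, take the plant with $a=0$. The drift difference is $(\eps^{-1}-1)av\,\theta^\top x$. Since $\theta^\top\Pi=0$ and $\theta^\top b=0$, the process $\theta^\top x$ is an Ornstein--Uhlenbeck process with rate $1/\eps$, whatever the input. Its variance is at most $\eps/2$. We may thus take $\mathcal I=a^2\tau/(4\eps)\lesssim\delta\tau/\eps^2$. Lemma 2(a) gives $\mathcal I\ge(n-r)/120$, and hence $\tau\gtrsim(n-r)\eps^2/\delta$. \qed

\end{document}
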